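# Derandomizing random polytopes and noise-blind compressed sensing with combinatorial design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis pursuit with Gaussian measurements tolerates noise without being told its size, because the columns of the $m\times n$ measurement matrix span a large polytope. The standard proofs of such inclusions require independent columns. We show that four-wise independence is enough when the rows are independent. Draw the rows from any strength-four orthogonal array whose entries have a symmetric law with regularly growing moments. With probability $1-O(m/n)$, in every direction and for every $1\le p\le\log(n/m)$, the empirical $L_p$ norm of the columns is at least a constant multiple of the true one. The polytope therefore contains the same centroid body, up to a constant, as it does for independent columns. Strength three does not suffice. We also prove an analogue for maximal sets of mutually unbiased bases. For one explicit array, which costs $4\lceil\log_2 n\rceil$ random bits per row, $m\geq Cs\log(\mathrm en/s)$ rows give the Gaussian guarantee for $s$-sparse recovery under arbitrary noise of unknown size, with failure probability $O(m/n)+2\mathrm e^{-cm}$.

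## I. Introduction and main results

### A. Motivation

Jung, Kueng and Mixon [1] asked how much of the performance of generic measurements survives when they are replaced by combinatorial designs. They showed that $Cs\log n$ rows from a strength-four orthogonal array, or from a maximal set of mutually unbiased bases, recover all $s$-sparse vectors in dimension $n$. Their guarantee extends to noisy data if the decoder receives a bound on the noise.

Generic matrices need no such bound [2], [3]. They have two separate features:

1. The *nullspace property* is a lower bound on $Az$. It concerns a sum over rows, so it is well suited to designs with independently sampled rows.
2. The *quotient property* is a lower bound on $A^{\mathsf T}y$. It concerns a maximum over columns, and the columns of a sampled design are strongly dependent.

The first feature is derandomized in [1]. Here we derandomize the second. The result covers many entry distributions, including unbounded families, and applies up to a constant ratio $m/n$.

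### B. Preliminaries on random polytopes

Let $A$ be an $m\times n$ matrix with columns $X_1,\dots,X_n$. Throughout,
$$K=n/m,\qquad L=\log K\ge1 .$$
Given data $Ax+\mathbf e$, noise-blind basis pursuit returns a solution $\hat x$ of
$$\text{minimize }\|z\|_1\quad\text{subject to}\quad Az=Ax+\mathbf e. \tag{1}$$
This program has to explain the noise $\mathbf e$ by a combination of columns. The cost of doing so is governed by the polytope $AB_1^n=\operatorname{absconv}(X_1,\dots,X_n)$, where $B_p^n$ denotes the unit ball of $\ell_p^n$.

For a random vector $X\in\mathbb R^m$, the *centroid body* $Z_p(X)$ is the convex body with support function $y\mapsto\|\langle X,y\rangle\|_{L_p}$. For a standard Gaussian vector it is comparable to $\sqrt pB_2^m$. For independent signs $\epsilon_i$, Hitczenko's estimate [4] states that
$$\Big\|\sum_i y_i\epsilon_i\Big\|_{L_p}\asymp\max\{|\langle u,y\rangle|:\|u\|_\infty\le1,\ \|u\|_2\le\sqrt p\}. \tag{2}$$

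If the columns are independent copies of $X$ and $n\ge Cm$, then with high probability
$$AB_1^n\supseteq c\,Z_L(X). \tag{3}$$
This is known for Gaussian vectors [5], sign vectors [6], [7] and log-concave vectors [8]. Guédon, Krahmer, Kümmerle, Mendelson and Rauhut [9] proved a general inclusion that unifies these cases. The Gaussian radius $\sqrt L$ is the best possible for $n$ vectors of length $O(\sqrt m)$ [5].

### C. Orthogonal arrays and mutually unbiased bases

**Definition 1.** A finite real array with $n$ columns is an *$\alpha$-regular orthogonal array of strength four* if the entries of a uniformly random row are four-wise independent copies of a symmetric, unit-variance random variable $\xi$, and
$$\nu_{2r}\le\alpha\nu_r\quad\text{for all }r\ge1,\qquad\text{where }\nu_r=\|\xi\|_{L_r}.$$

Every $\pm1$ array of strength four is $1$-regular. There is no restriction on the number of rows or levels, and the entries need not be bounded uniformly in $n$.

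Our main example is the following *Reed–Solomon array*. Let $d=\lceil\log_2n\rceil$, choose distinct $x_1,\dots,x_n\in\mathbb F_{2^d}$, and identify field elements with $d$-bit strings. Each polynomial $f$ of degree at most three gives the row with entries
$$\frac{d-2\operatorname{wt}(f(x_j))}{\sqrt d},\qquad j=1,\dots,n, \tag{4}$$
where $\operatorname{wt}$ is Hamming weight. Sampling a row takes $4d$ bits. Here $\xi$ is a normalized sum of $d$ independent signs, so Khintchine's inequality and hypercontractivity give $\alpha\le3$.

The second design is a maximal set of $n+1$ mutually unbiased bases of $\mathbb C^n$ that includes the standard basis. A *MUB row* is a uniformly random vector from the other $n$ bases, scaled to length $\sqrt n$. Time-frequency shifts of the Alltop sequence are an example. A MUB row $a$ has unimodular entries and satisfies [1, Sec. II-E]
$$\mathbb E|\langle a,z\rangle|^2=\|z\|_2^2,\qquad \mathbb E|\langle a,z\rangle|^4\le2\|z\|_2^4. \tag{5}$$

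### D. Main results

**Theorem 1** (Polytopes from orthogonal arrays). *Let the rows of $A$ be drawn independently from an $\alpha$-regular orthogonal array of strength four. Let $X\in\mathbb R^m$ have independent coordinates distributed as $\xi$. With probability at least $1-Cm/n$,*
$$\Big(\frac1n\sum_{j=1}^n|\langle X_j,y\rangle|^p\Big)^{1/p}\ge c\,\|\langle X,y\rangle\|_{L_p} \tag{6}$$
*for all $y\in\mathbb R^m$ and all $1\le p\le L$. In particular, (3) holds. The constants $c,C>0$ depend only on $\alpha$.*

**Theorem 2** (Polytopes from mutually unbiased bases). *Let $A$ have independent MUB rows. With probability at least $1-Cm/n$, for all $y\in\mathbb C^m$ and $1\le p\le L$, the left side of (6) is at least $c$ times the right side of (2). In particular, the complex balls satisfy*
$$AB_1^n\supseteq c\,(B_\infty^m\cap\sqrt LB_2^m).$$
*The constants are absolute.*

Write $x_s$ for the restriction of $x$ to its $s$ largest entries, and put $\sigma_s(x)=\|x-x_s\|_1$. Signals and noise are real for arrays and complex for MUB rows.

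**Theorem 3** (Noise-blind recovery). *Let $1\le s\le n$ and $m\ge Cs\log(\mathrm en/s)$. Suppose that the rows of $A$ are independent and one of the following holds.*

*(a) The rows come from the array (4). Put $\|\mathbf e\|_*=\|\mathbf e\|_2$.*

*(b) The rows come from any $\pm1$ array of strength four, or are MUB rows. Put $\|\mathbf e\|_*=\max\{\|\mathbf e\|_2,\sqrt L\|\mathbf e\|_\infty\}$.*

*Then with probability at least $1-Cm/n-2\mathrm e^{-cm}$, for all $x$ and $\mathbf e$, every solution of (1) obeys*
$$\|\hat x-x\|_2\le C\frac{\sigma_s(x)}{\sqrt s}+C\frac{\|\mathbf e\|_*}{\sqrt m}. \tag{7}$$
*The constants are absolute.*

Part (a) is Wojtaszczyk's error bound for Gaussian matrices [2], now obtained from $O(m\log n)$ random bits. Part (b) is the bound of DeVore, Petrova and Wojtaszczyk for Bernoulli matrices [3].

The closest work on matrices with independent rows is that of Brugiapaglia and Adcock [10]. They control the quotient through the smallest singular value, which multiplies the noise term by $\sqrt{m/s}$. They also show that, for bounded entries and the Euclidean noise norm, their bound on the quotient is optimal. This is why part (a) needs a theorem for unbounded entries.

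To our knowledge, (3) was not previously known in this generality under any fixed order of independence among the columns. Section IV shows that the order four cannot be lowered.

Theorem 1 does not subsume [9], which allows dependent coordinates and heavier tails, and has exponentially small failure probability. Such a probability is impossible here. For a design with $O(n^2)$ rows and $m\ge2$, two sampled rows coincide with probability at least $cm^2/n^2$. We have not optimized any constants.

## II. Proofs

### A. The textbook argument and its replacement

For independent columns, one fixes a direction $y$ and bounds from below the probability that one column has a large inner product with it. The probability that all columns fail is then small enough for a union bound over a net [9]. Four-wise independence gives only a polynomial bound for fixed $y$, so this argument is unavailable.

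Instead we construct a weight on the columns under which $\langle X_j,y\rangle$ has a large mean. For sign rows $a_i$, the classical choice is a Riesz product $\prod_i(1+u_ia_i)$. The difficulty is that tilting one row may bias other rows and cancel the gain. Upper moment bounds, such as those in Bourgain's $\Lambda(p)$ theorem [11], do not exclude this. Even a bounded subgaussian orthonormal system can fail to be Sidon [12].

We condition on the existence of a bad direction and build the weight one row at a time. Three observations control the cancellation.

- Only $O(t)$ rows correlate with a function built from $t$ rows. This is an order-statistics estimate of the kind used in [13].
- Consequently, under the current weight, a typical row has only boundedly many significant partners.
- Correlations with those partners are small, because the whole construction carries only $O(\log n)$ bits of information about a typical pair of rows.

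Conditioning on a rare event and applying the chain rule is familiar from parallel repetition [14]. Bounding an adaptive bias by mutual information follows [15].

### B. A common setting for both designs

We regard a row as a function $a:\Omega\to\mathbb C$ and denote its law by $\mu$. For arrays, $\Omega=[n]$. For MUB rows, take $\Omega=[n]\times\{\pm1,\pm\mathrm i\}$, let $a(j,\omega)$ be $\omega$ times the $j$th entry, and set $\alpha=\nu_r=1$.

Write $\operatorname{av}$ for the uniform average over $\Omega$. For a scalar or vector-valued function, put $\|f\|_{(p)}=(\operatorname{av}|f|^p)^{1/p}$, where $|\cdot|$ is Euclidean length. With rows $a_1,\dots,a_m$, set
$$h_y=\sum_iy_ia_i .$$
Up to conjugating $y$, the left side of (6) is $\|h_y\|_{(p)}$. We denote the moduli of the entries of $y$, sorted and padded with zeros, by $y_1^*\ge y_2^*\ge\cdots$.

For an integer $\ell\ge1$, define
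$$S_\ell(y)=\max_{\substack{r_i\in\{1,2,\dots\}\\ r_1+\dots+r_\ell\le2\ell}}\ \sum_{i\le\ell}\nu_{r_i}y_i^*\;+\max_{\substack{0\le\gamma_i\le1\\ \sum\gamma_i^2\le\ell}}\ \sum_i\gamma_iy_i^* . \tag{8}$$
This is a permutation-invariant norm, monotone in the moduli of the coordinates. The next lemma is a variant of standard moment estimates [16].

**Lemma 1.** *We have $S_{2\ell}\le2\alpha^2S_\ell$ and*
$$S_\ell(y)\ge\max\Big\{\|y\|_2,\ \sum_{i\le\ell}y_i^*,\ \sqrt\ell\Big(\sum_{i>\ell}y_i^{*2}\Big)^{1/2}\Big\}. \tag{9}$$
*For arrays, $\|\langle X,y\rangle\|_{L_{2\ell}}\le C(\alpha)S_\ell(y)$.*

**Parameters.** Fix $\ell$ and put
$$\Lambda=8\alpha^2,\qquad R=\frac{\alpha^2\Lambda}{\delta},\qquad \kappa=\frac{\delta}{10^5\Lambda R},\qquad W=\mathrm e^{C_0\ell},\qquad D=10^6 .$$
The number $\delta\in(0,1)$ depends only on $\alpha$ and is specified at the end of Section II-D. We then take $C_0$ so large that $W$ exceeds each of the finitely many quantities of the form $C(\alpha,\delta)^\ell$ that occur below. We assume $K\ge W^{200}$.

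Define the decreasing thresholds $\beta_j=j^{-1/2}(j/n)^{1/8}$, and put $\theta=2W^3K^{-1/8}$. Then
$$\sum_{j\le m}\beta_j^2\le4K^{-1/4}\le4W^{-50},\qquad \theta\le2W^{-22}. \tag{10}$$

**Tilts.** Let $1\le r\le2\ell$ be an integer. For arrays and $\zeta\in\{\pm1\}$, put
$$\phi_{r,\zeta}(x)=\frac{\mathbf 1\{\zeta x\ge\nu_r/2\}}{\Pr[\xi\ge\nu_r/2]}-1,\qquad g_{r,\zeta}=\mathbb E[\phi_{r,\zeta}(\xi)\xi].$$
The Paley–Zygmund inequality for $|\xi|^r$ shows that the denominator is at least $\alpha^{-2r}/8$. For MUB rows and $\zeta\in\{\pm1,\pm\mathrm i\}$, put $\phi_{r,\zeta}(x)=\operatorname{Re}(\bar\zeta x)$ and $g_{r,\zeta}=\zeta/2$. In both cases, for every scalar $u$ in the relevant field,
$$-1\le\phi_{r,\zeta}(a)\le\Lambda^r,\qquad \max_\zeta\operatorname{Re}(ug_{r,\zeta})\ge\nu_r|u|/3. \tag{11}$$

**Truncation.** Put $\psi_r(x)=x\mathbf 1\{|x|\le R\nu_r\}$ and $\chi_r(x)=|x-\psi_r(x)|$. For arrays, let $\bar\chi_r=\mathbb E\chi_r(\xi)$. Since $\bar\chi_r\le\nu_{2r}^{2r}/(R\nu_r)^{2r-1}$,
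$$\Lambda^r\bar\chi_r\le\delta\nu_r. \tag{12}$$
For MUB rows $\chi_r(a)=0$, and we set $\bar\chi_r=0$.

**Fourth moments.** Let $F(x)$ be the vector listing $x$, all $\phi_{r,\zeta}(x)$ and all $\chi_r(x)-\bar\chi_r$. Every fixed vector-valued function $f$ satisfies
$$\mathbb E_{a\sim\mu}\big|\operatorname{av}[f\otimes F(a)]\big|^4\le W^4n^{-2}\|f\|_{(2)}^4. \tag{13}$$
Indeed, centered, identically distributed, four-wise independent real variables obey $\mathbb E(\sum z_jY_j)^4\le3\|z\|_2^4\,\mathbb EY_1^4$. For MUB rows, the components of $F$ are real-linear and (5) applies. In either case, summing the squared components with the triangle inequality in $L_2(\mu)$ gives (13).

**Lemma 2.** *For a suitable $C_1=C_1(\alpha)$, the bound*
$$\|A\|_{2\to2}\le C_1\sqrt n \tag{14}$$
*fails with probability at most $C/n$. Except with probability $W^{14}K^{-2}$, for all $l,r,\zeta$,*
$$|\operatorname{av}F(a_l)|\le W^{-2},\qquad \sum_{i=1}^m\big|\operatorname{av}[\phi_{r,\zeta}(a_l)a_i]-g_{r,\zeta}\mathbf 1\{i=l\}\big|^2\le W^{-2}. \tag{15}$$

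Note that (14) implies $\|h_z\|_{(2)}\le C_1\|z\|_2$ and $\|F(a_i)\|_{(2)}\le W$. The main technical result is the following.

**Theorem 4.** *There is $c=c(\alpha)>0$ such that, whenever $K\ge W^{200}$,*
$$\Pr\big[(14)\text{ holds and }\|h_y\|_{(\ell)}<cS_\ell(y)\text{ for some }y\big]\le K^{-3/2}.$$

### C. Moment bounds for orthogonal arrays and mutually unbiased bases

We first deduce Theorems 1 and 2. Let $\ell_0=\lfloor L/(200C_0)\rfloor$. If $\ell_0=0$, both statements are vacuous for large $C$. Otherwise, Lemma 2 and Theorem 4 give $\|h_y\|_{(\ell)}\ge cS_\ell(y)$ for all $y$ and all $\ell\le\ell_0$, except with probability $C/n+LK^{-3/2}\le C'/K$.

Given $1\le p\le L$, take $\ell=\min\{\lfloor p\rfloor,\ell_0\}$. There is a bounded integer $k$ with $2^k\ell\ge p$. Lemma 1 yields
$$\|h_y\|_{(p)}\ge\|h_y\|_{(\ell)}\ge c'S_{2^k\ell}(y).$$
The last part of Lemma 1 now gives (6), and the second term of (8) gives the moment bound in Theorem 2. For the inclusions, take $p=L$ and compare support functions, using that the maximum over the columns dominates their $L_p$ average. ∎

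### D. Building the weight: proof of Theorem 4

For each matrix that satisfies (14) and (15) but has a bad direction, choose one such direction $y$ with $\|y\|_\infty=1$. Let $I_k$ be the positions of its $k$ largest entries. Ties are broken by a fixed rule throughout. Abbreviate $S=S_\ell(y)$.

**Fixing a profile.** For $2^k\le t<2^{k+1}$, let $\eta_t$ be the largest element of $\{0\}\cup\{2^{-j}:1\le2^j\le m\}$ that does not exceed $y^*_{2^{k+1}D}$. Then
$$\eta_t\le y^*_{Dt},\qquad y^*_{2Dt}\le2\eta_t+2/m.$$
The profile $\eta$ is described by a monotone sequence of length at most $\log_2m$ with at most $\log_2m+2$ possible values. So there are at most $n^2$ profiles.

It suffices to show that the event of being bad with any given profile has probability less than $n^{-4}$. Theorem 4 then follows from $W^{14}K^{-2}+n^{-2}\le K^{-3/2}$. Suppose instead that some profile has probability at least $n^{-4}$. Write $\mathbb P$ for probability conditioned on this event, including the auxiliary randomness introduced below.

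Take nonincreasing maximizers $(r_t)$ and $(\gamma_t)$ in the definition of $S_\ell(\eta)$. Set $r_t=1$ for $t>\ell$, and raise $\gamma_t$ to $1$ for $t\le\ell$. These sequences are deterministic, and
$$\gamma_t\le\min\{1,\sqrt{\ell/t}\},\qquad \sum_{t>\ell}\gamma_t^2\le\ell,\qquad W^4\sum_{t\le m}\gamma_t\beta_t\le W^{-20}. \tag{16}$$

Put $\Gamma=\sum_t\gamma_t\nu_{r_t}\eta_t$. Since $\nu_1\ge1/\alpha$, we have $S_\ell(\eta)\le2\alpha\Gamma$. Split the sorted entries of $y$ with index at least $2D$ into residue classes modulo $2D$. Each class is dominated by $(y^*_{2Dt})_t$, and a coordinate vector has norm at most $2\nu_{2\ell}$. The triangle inequality gives
$$S\le12D(\nu_{2\ell}+\alpha\Gamma). \tag{17}$$

**The process.** Start with $w_0=v_0=1$. For $t=1,\dots,T=\lfloor m/D\rfloor$, do the following.

1. Draw $\iota_t$ uniformly from $I_{Dt}\setminus\{\iota_1,\dots,\iota_{t-1}\}$, and set $b_t=a_{\iota_t}$.
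2. Choose $\zeta_t$ to maximize $\operatorname{Re}(y_{\iota_t}g_{r_t,\zeta})$. Put $\phi_t=\phi_{r_t,\zeta_t}(b_t)$ and $g_t=g_{r_t,\zeta_t}$. Define the error vector
$$d_t(i)=\operatorname{av}[v_{t-1}\phi_ta_i]-g_t\mathbf 1\{i=\iota_t\}.$$
3. Set $\kappa_t=\kappa\gamma_t$ if the step is *accepted*, as defined below, and $\kappa_t=0$ otherwise.
4. Set $w_t=w_{t-1}+\kappa_tv_{t-1}\phi_t$ and $v_t=w_t\mathbf 1\{w_t\le W\}$.

Acceptance refers to two further objects. The first is a set of overly predictable rows. Let the *history* $H_t$ list $b_\tau$, $\zeta_\tau$ and the acceptance decision for each $\tau\le t$. It determines all weights up to time $t$. Put
$$U_t=\{b:\ \mathbb P[b_t=b\mid H_{t-1}]>(n/t)^{3/2}\mu(b)\}.$$
This definition uses only the acceptance rules of earlier steps. Clearly $\mu(U_t)\le(t/n)^{3/2}$. For histories of probability zero, let $U_t$ be empty.

The second object is the large part of the accumulated error. Put $q_t=\sum_{\ell<\tau\le t}\kappa_\tau d_\tau$. Obtain $z_t$ from $q_t$ by reducing the modulus of its $j$th largest entry by $W^5\beta_j$, stopping at zero. Such rank-dependent thresholding resembles [17]. Since sorting moduli is a contraction in $\ell_2$, the vector $q_t-z_t$ is a nearest point to $q_t$ in
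$$\mathcal N=\{u:\ u_j^*\le W^5\beta_j\text{ for all }j\}.$$

Step $t$ is accepted if all of the following hold.

- **(A1)** We have $b_t\notin U_t$, and both $|\operatorname{av}[v_{t-1}\phi_t]|$ and $|\operatorname{av}[v_{t-1}^2\phi_t]|$ are at most $W^4\beta_t$.
- **(A2)** There is a set of at most $401$ indices, disjoint from $I_t$, on which $|d_t(i)|\le6\delta\nu_{r_t}$. Off this set, $d_t$ has Euclidean norm at most $21\theta$.
- **(A3)** If $t>\ell$, then $|d_t(i)|\le W^4\beta_t$ for $i\in I_\ell$, and $|\langle z_{t-1},d_t\rangle|\le W^4\beta_t\|z_{t-1}\|_2$.

**Bounds on the weights.** Every outcome satisfies
$$0\le w_t\le2W^2,\qquad \operatorname{av}w_t\le2,\qquad \operatorname{av}[w_t-v_t]\le\frac{\delta}{R\Lambda^{2\ell}}. \tag{18}$$
The first bound follows from (11) and the stopping rule. The second follows from (A1) and (16). For the third, note that $w_t\le(2\Lambda)^{2\ell}$ when $t\le\ell$. For later steps,
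$$\operatorname{av}w_t^2\le(1+\Lambda^2\kappa_t^2)\operatorname{av}w_{t-1}^2+2\kappa_tW^4\beta_t .$$
Hence $\operatorname{av}w_t^2\le C(\alpha)^\ell$, and we use $\operatorname{av}[w_t-v_t]\le W^{-1}\operatorname{av}w_t^2$. Since $|\phi_t|\le\phi_t+2$, accepted steps also satisfy
$$\operatorname{av}[v_{t-1}|\phi_t|]\le5. \tag{19}$$

**Lemma 3.** *Each step is accepted with $\mathbb P$-probability at least $1/2$.*

The proof occupies Sections V-C to V-E. Because the numbers $\gamma_t\nu_{r_t}\eta_t$ are deterministic, Lemma 3 provides an outcome with $\sum_t\kappa_t\nu_{r_t}\eta_t\ge\kappa\Gamma/2$. Fix this outcome. By (11),
$$\operatorname{Re}\operatorname{av}[(w_T-1)h_y]\ge\frac{\kappa\Gamma}{6}-\Big|\sum_t\kappa_t\sum_iy_id_t(i)\Big|. \tag{20}$$
In the next two paragraphs, $C$ is an absolute constant.

**Early errors.** Condition (A2) gives
$$\Big|\sum_iy_id_t(i)\Big|\le C\delta\nu_{r_t}y_t^*+21\theta\|y\|_2.$$
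By (8)–(10), the steps $t\le\ell$ contribute at most $C\kappa\delta S$ to the error in (20).

**Late errors.** For accepted $t>\ell$, (A2) gives $\|d_t\|_2\le C\delta$. The nearest-point property and (A3) imply
$$\|z_t\|_2^2\le\|z_{t-1}+\kappa_td_t\|_2^2\le\|z_{t-1}\|_2^2+2\kappa_tW^4\beta_t\|z_{t-1}\|_2+C\delta^2\kappa_t^2 .$$
By (16), the number $\rho=\max_t\|z_t\|_2$ satisfies $\rho^2\le2W^{-20}\rho+C\delta^2\kappa^2\ell$. Vectors in $\mathcal N$ have length at most $2W^{-20}$. Therefore $\|q_T\|_2\le C\kappa\delta\sqrt\ell$. Also $|q_T(i)|\le W^{-20}$ on $I_\ell$, by (A3). Splitting at $I_\ell$ and using (9) gives $|\sum_iy_iq_T(i)|\le C\kappa\delta S$.

**Conclusion.** For an absolute constant $C_2\ge1$, we have shown that
$$\operatorname{Re}\operatorname{av}[(w_T-1)h_y]\ge\kappa(\Gamma/6-C_2\delta S).$$
If $l$ is an index with $|y_l|=1$, then (11) and (15) give, for a suitable $\zeta$,
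$$\operatorname{Re}\operatorname{av}[\phi_{2\ell,\zeta}(a_l)h_y]\ge\nu_{2\ell}/3-\delta S.$$
Set $\delta=1/(300C_2\alpha D)$. By (17), one of these two right-hand sides is at least $\kappa\delta S$.

Both test functions have mean modulus at most $3$ and maximum modulus at most $W^3$. Their norms in the exponent conjugate to $\ell$ are thus at most $3W^{3/\ell}=3\mathrm e^{3C_0}$. Hölder's inequality gives
$$\|h_y\|_{(\ell)}\ge\frac{\kappa\delta}{3\mathrm e^{3C_0}}\,S .$$
Taking this constant as $c$ contradicts the choice of $y$. ∎

## III. Extension to noisy measurements

We now prove Theorem 3. Increasing $s$ strengthens (7), so let $s$ be the largest admissible integer. Maximality gives $m/s\le C(L+\log(\mathrm em/s))$, and hence $sL\ge cm$.

**Representing the noise.** For the array (4), $\langle X,y\rangle$ is a sum of independent signs whose coefficients are at most $\|y\|_2/\sqrt d$ in modulus. As $L\le d$, (2) gives $\|\langle X,y\rangle\|_{L_L}\ge c\sqrt L\|y\|_2$. Thus Theorem 1 yields $AB_1^n\supseteq c\sqrt LB_2^m$. In case (b), use Theorem 1 with (2), or Theorem 2. In every case, each $\mathbf e$ can be written as $Au$ with
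$$\|u\|_1\le C\|\mathbf e\|_*/\sqrt L .$$
Since $x+u$ is feasible in (1), we have $\|\hat x\|_1\le\|x\|_1+\|u\|_1$.

**The nullspace property.** Let $\mathbf h=m^{-1/2}\sum_i\epsilon_ia_i$, with independent signs $\epsilon_i$ and rows viewed as vectors of length $n$. For independent isotropic rows with bounded fourth moments, the small-ball estimate [1, Theorem 7 and Sec. III] gives, with probability $1-2\mathrm e^{-cm}$,
$$\|Az\|_2\ge c\sqrt m-C\,\mathbb E\|\mathbf h_s\|_2$$
for all unit vectors with $\|z_s\|_2>\sigma_s(z)/(2\sqrt s)$.

As in [18], the last term can be bounded using only the individual coordinates of $\mathbf h$. These are subgaussian, so Jensen's inequality gives
$$\exp\big(c\,\mathbb E\|\mathbf h_s\|_2^2/s\big)\le\frac1s\sum_j\mathbb E\,\mathrm e^{c|\mathbf h(j)|^2}\le\frac{2n}s .$$
Hence $A$ has the robust nullspace property of order $s$, with parameters $1/2$ and $C/\sqrt m$. By [19, Theorem 4.25], this implies
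$$\|\hat x-x\|_2\le\frac C{\sqrt s}\big(\|\hat x\|_1-\|x\|_1+2\sigma_s(x)\big)+\frac{C'}{\sqrt m}\|A(\hat x-x)\|_2 .$$
Insert the bound on $\|u\|_1$, together with $A(\hat x-x)=\mathbf e$ and $sL\ge cm$. This proves (7). ∎

Part (a) also gives $\ell_2$ instance optimality in probability. Fix $x$, and regard the noiseless data $Ax$ as a measurement of $x_s$ with noise $A(x-x_s)$. By Chebyshev's inequality, this noise has norm at most $\sqrt{2m}\|x-x_s\|_2$ except with probability $3/m$. On the intersection of the two events,
$$\|\hat x-x\|_2\le C\|x-x_s\|_2.$$

## IV. Strength three is not enough

Let $n=2^d$. The rows of the Sylvester–Hadamard matrix, together with their negatives, form a $\pm1$ array of strength three. Theorem 1 fails for this array even if repeated rows are avoided.

**Proposition 1.** *Suppose that $m=o(n)$ and $m=n^{1-o(1)}$. For every choice of $m$ rows of this array, some $y\ne0$ satisfies $\|A^{\mathsf T}y\|_\infty=o(\|\langle X,y\rangle\|_{L_L})$.*

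*Proof.* If two rows agree up to sign, then $A^{\mathsf T}$ has a nonzero kernel. Otherwise, after absorbing signs into $y$, the rows are the characters indexed by a set $E\subseteq\mathbb F_2^d$ of density $\rho=n^{-o(1)}$.

Whenever $|E|\ge2$, averaging gives a nonzero $u$ such that $E\cap(E+u)$ has density at least $\rho^2/2$. Pass to the quotient by $u$ and repeat. This produces an affine subspace of $E$ of dimension $2k$, with $k\to\infty$.

Parametrize this subspace by $(u,v)\in\mathbb F_2^k\times\mathbb F_2^k$, and let $y$ equal $(-1)^{u\cdot v}$ on it and zero elsewhere. Every entry of $A^{\mathsf T}y$ has modulus $2^k=\|y\|_2$. On the other hand, (2) gives $\|\langle X,y\rangle\|_{L_L}\ge c\min\{2^k,\sqrt L\}\|y\|_2$. ∎

## V. Additional proofs

### A. Proof of Lemma 1

For (9), use in turn the admissible choices $\gamma_i=y_i^*/\|y\|_2$, $\gamma_i=\mathbf 1\{i\le\ell\}$, and $\gamma_i$ proportional to $\min\{y_i^*,y_\ell^*\}$ with $\|\gamma\|_2=\sqrt\ell$.

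Doubling $\ell$ increases the second term of (8) by a factor of at most $\sqrt2$. For the first term, sort the levels $r_i$, keep the first $\ell$, and replace them by $\lceil r_i/4\rceil$. This gives an admissible sequence and loses a factor of at most $2\alpha^2$.

For the moment bound, write $S=S_\ell(y)$. The expansion of $\mathbb E(\sum_{i\le\ell}y_i^*\xi_i)^{2\ell}$ has at most $4^\ell$ nonzero terms, indexed by exponents $2k_i$ with $\sum k_i=\ell$. By the multinomial theorem, each is at most
$$\Big(\sum_{i:\,k_i>0}y_i^*\nu_{2k_i}\Big)^{2\ell}\le(\alpha S)^{2\ell}.$$
So the first $\ell$ coordinates contribute at most $2\alpha S$.

For the remaining coordinates, let $1\le j\le\ell<i$. Setting $\lfloor\ell/j\rfloor$ levels equal to $j$ in (8) shows that $y_i^*\nu_{2j}\le2\alpha jS/\ell$. Put $x=\ell/(2\mathrm e\alpha^2S)$. Using $\nu_{2j}\le\alpha^j$ and $(2j)!\ge(2j/\mathrm e)^{2j}$, we get
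$$\frac{(xy_i^*\nu_{2j})^{2j}}{(2j)!}\le\mathrm e^2\alpha^2x^2y_i^{*2}\,4^{1-j}.$$
By (9), the sum of these terms over $i$ and $j$ is at most $\ell$. Therefore
$$\frac{x^{2\ell}}{(2\ell)!}\,\mathbb E\Big(\sum_{i>\ell}y_i^*\xi_i\Big)^{2\ell}\le\prod_{i>\ell}\Big(1+\sum_{j\le\ell}\frac{(xy_i^*\nu_{2j})^{2j}}{(2j)!}\Big)\le\mathrm e^\ell .$$
These coordinates contribute at most $2\sqrt{\mathrm e}\,\ell/x\le C\alpha^2S$. ∎

### B. Proof of Lemma 2

We use the following case of Tikhomirov's theorem [13, Theorem 1]. Let $Y_1,\dots,Y_{2k}$ be independent copies of a centered isotropic vector in $\mathbb R^k$ whose marginals in unit directions have fourth moments at most $B$. With probability at least $1-1/k$,
$$\Big\|\sum_iY_iY_i^{\mathsf T}\Big\|_{2\to2}\le C(B)\big(k+\max_i\|Y_i\|_2^2\big).$$
For arrays, extend the sample to $2n$ rows. Four-wise independence gives $\Pr[\|a\|_2^2>2n]\le C/n^2$, and (14) follows. For MUB rows, multiply each row by $\sqrt2$ times an independent uniform fourth root of unity. The result is centered and isotropic in $\mathbb R^{2n}$, so the same theorem applies.

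By (13), the first inequality in (15) fails for a given $l$ with probability at most $W^{12}/n^2$.

For the second, condition on $a_l$. The summands with $i\ne l$ are independent, with means at most $W^4/n$ and second moments at most $W^8/n^2$. By Chebyshev's inequality, their sum exceeds $W^{-2}/2$ with probability at most $16mW^{12}/n^2$.

The summand with $i=l$ vanishes for MUB rows, by averaging over $\omega$. For arrays, it is the square of an average of centered four-wise independent variables, and exceeds $W^{-2}/2$ with probability at most $12W^8/n^2$. A union bound over $l,r,\zeta$ finishes the proof. ∎

### C. Few rows correlate with a simple function

Fix a step $t$, and write $w=w_{t-1}$ and $v=v_{t-1}$. For a vector-valued function $f$, put
$$c_i(f)=|\operatorname{av}[f\otimes F(a_i)]|.$$
Call $f$ *$k$-tame* if $c_j^*(f)\le W\beta_j\|f\|_{(2)}$ whenever $100k\le j\le m$.

Let $f_0$ list the functions $v$, $v^2$, $w-w_{\min\{\ell,t-1\}}$, and $v_{\tau-1}|\phi_\tau|$ for $\tau\le\min\{\ell,t-1\}$. It is determined by $H_{t-1}$, and $\|f_0\|_{(2)}\le W^3$.

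**Lemma 4.** *With $\mathbb P$-probability at least $1-1/n$, fewer than $100t$ rows lie in $U_t$, and $f_0$ is $t$-tame. On the same event, for all $t\le k\le m$ and all $N\subseteq[m]$ with $|N|\le k$, the following functions are $k$-tame:*

*(i) $(vF(a_i))_{i\in N}$;*

*(ii) $v\sum_{i\in N}u_ia_i$, for every $u\in k^{-1/2}(\mathbb Z+\mathrm i\mathbb Z)^N$ with $\|u\|_2\le3$.*

*Proof.* First fix the earlier indices, the choices $\zeta_\tau$ and the acceptance decisions, and let the rows be independent with law $\mu$.

For given $N$, there are at most $\mathrm e^{9k}(\sum_{j\in\mathbb Z}\mathrm e^{-j^2})^{2k}\le\mathrm e^{11k}$ vectors in (ii). Hence there are at most $(n/k)^{3k}$ conditions to check for each $k$.

Each function depends on at most $2k$ rows. Condition on these. By (13), every other row independently exceeds the threshold $W\beta_j\|f\|_{(2)}$ with probability at most $(j/n)^{3/2}$. The same bound applies to membership in $U_t$ when $j\ge t$. A violation at rank $j\ge100k$ requires at least $j/2$ such rows, so its probability is at most
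$$\Big(\frac{2\mathrm em}{j}\Big(\frac jn\Big)^{3/2}\Big)^{\lceil j/2\rceil}\le\Big(\frac jn\Big)^{j/4}\le\Big(\frac kn\Big)^{12k}.$$
Here we used that $K$ is large and that $(n/j)^j$ increases on $[1,m]$. In particular, $n\le(n/t)^t$. Summing over $j$, $k$ and the functions bounds the failure probability by $n^2(t/n)^{9t}\le(t/n)^{7t}$.

Now return to $\mathbb P$. Conditioning increases probabilities by a factor of at most $n^4$. Given the matrix, any particular sequence of earlier indices has probability at most $1/(t-1)!$. Summing over indices, choices and decisions therefore costs a factor of at most
$$n^4\,8^t\,\frac{m^{t-1}}{(t-1)!}\le(n/t)^{5t}.$$
The resulting probability is at most $(t/n)^{2t}\le1/n$. ∎

### D. Few pairs of rows become correlated

Put $r=r_t$. For an ordered pair of rows $P=(a,a')$, let $G(P)$ list the functions
$$\nu_r^{-1}\phi_{r,\zeta}(a)\,\psi_r(a''),\qquad a''\in\{a,a'\},$$
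for all $\zeta$. There are at most eight components. Call $P$ *distorted* if
$$|\operatorname{av}[(w-1)G(P)]|>\delta \tag{21}$$
and, for every accepted step $\tau<t$,
$$|\operatorname{av}[v_{\tau-1}\phi_\tau G(P)]|\le15\Lambda R. \tag{22}$$

**Lemma 5.** *With $\mathbb P$-probability at least $7/8$, there are no $t$ disjoint pairs of indices, avoiding $\iota_1,\dots,\iota_{t-1}$, whose rows form distorted pairs.*

*Proof.* Select $t$ disjoint ordered pairs that avoid the earlier indices. Choose them all distorted whenever this is possible. Let $P_1,\dots,P_t$ be the corresponding pairs of rows, and write $H=H_{t-1}$.

*One pair carries little information.* All indices involved are distinct. So each value of $(H,P_1,\dots,P_t)$ has probability at most $n^4m^{3t}$ times the product of the $\mu$-probabilities of its rows. Besides its rows, $H$ has at most $8^t$ possible values. Jensen's inequality therefore gives
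$$\mathbb E\log\frac{\prod_{\tau<t}\mu(b_\tau)}{\mathbb P[H]}\le t\log8.$$
Combining these two bounds,
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(P_1,\dots,P_t\mid H)\,\big\|\,\mu^{\otimes2t}\big)\le\log(n^4m^{3t}8^t)\le8t\log n .$$
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence, for some fixed $k$, the pair $P=P_k$ satisfies
$$I(P;H)\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(P\mid H)\,\big\|\,\mu^{\otimes2}\big)\le8\log n.$$
Put $J_\tau=I(P;b_\tau\mid H_{\tau-1})$. The chain rule for mutual information gives
$$\sum_{\tau<t}J_\tau\le8\log n. \tag{23}$$

*Moving that pair costs information.* Define
$$Y_\tau=\mathbf 1\{b_\tau\notin U_\tau\}\min\Big\{1,\ \frac{|\operatorname{av}[v_{\tau-1}G(P)\otimes F(b_\tau)]|}{15\Lambda R}\Big\}.$$
Let $\mathbb Q$ be the law of $(H_{\tau-1},P,b_\tau)$ under which $P$ and $b_\tau$ keep their conditional laws but are independent given $H_{\tau-1}$. The relative entropy of the true law with respect to $\mathbb Q$ is $J_\tau$.

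Outside $U_\tau$, the conditional law of $b_\tau$ is at most $(n/\tau)^{3/2}\mu$. Also $|v_{\tau-1}G(P)|\le3RW^2$. Thus (13) gives
$$\mathbb E_{\mathbb Q}Y_\tau\le(\mathbb E_{\mathbb Q}Y_\tau^4)^{1/4}\le(n/\tau)^{3/8}n^{-1/2}W^3=W^3\beta_\tau .$$
The variational inequality for relative entropy states that $\lambda\mathbb EY_\tau\le J_\tau+\log\mathbb E_{\mathbb Q}\mathrm e^{\lambda Y_\tau}$. Since $0\le Y_\tau\le1$, the last term is at most $\lambda\mathrm e^\lambda\,\mathbb E_{\mathbb Q}Y_\tau$. With $\lambda=\frac1{16}\log(n/\tau)$, we obtain
$$\mathbb EY_\tau\le\frac{16J_\tau}{\log(n/\tau)}+W^3\tau^{-1/2}(\tau/n)^{1/16}.$$

We have $\gamma_\tau/\log(n/\tau)\le2/\log n$. This is immediate for $\tau\le\sqrt n$. For larger $\tau$, it follows from (16), because $\ell\le\log n$ and $n\ge K$ is large. By (16) and (23),
$$\mathbb E\sum_{\tau<t}\gamma_\tau Y_\tau\le256+16\sqrt\ell\,W^3K^{-1/16}\le257 .$$

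Finally, $w-1=\sum_{\tau<t}\kappa_\tau v_{\tau-1}\phi_\tau$. If $P$ is distorted, then (A1), (21) and (22) imply
$$\delta<15\Lambda R\kappa\sum_{\tau<t}\gamma_\tau Y_\tau.$$
By Markov's inequality and the choice of $\kappa$, this has probability at most $15\cdot257/10^5<1/8$. ∎

### E. Proof of Lemma 3

Assume that the conclusions of Lemmas 4 and 5 hold. These events are determined before $\iota_t$ is drawn. We show that at most $10^5t$ values $l$ of $\iota_t$ lead to rejection. Since $\iota_t$ is uniform on at least $(D-1)t$ values, the total rejection probability is then at most $1/n+1/8+1/8\le1/2$.

Define the symmetric matrix
$$M(l,i)=|\operatorname{av}[vF(a_l)\otimes F(a_i)]|.$$
For $i\ne l$, the error vector of candidate $l$ satisfies $|d_t(i)|\le M(l,i)$.

Let $t\le k\le m$ and $|N|\le k$. The function in Lemma 4(i) has norm at most $W^2\sqrt k$. Hence there is a set $N^+$ of at most $100k$ indices such that
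$$\sum_{i\in N}M(l,i)^2\le W^6k\beta_k^2\le\theta^2\quad(l\notin N^+),\qquad \sum_{l\notin N^+}\sum_{i\in N}M(l,i)^2\le k\theta^2. \tag{24}$$

**Condition (A1).** Let $E_0$ be the set of indices with $c_i(f_0)>W^4\beta_t$. Tameness gives $|E_0|\le100t$. Excluding $E_0$ and the rows in $U_t$ secures (A1) and removes at most $200t$ candidates.

**Condition (A2): the number of partners.** For $Z\subseteq[m]$, put
$$\Phi(Z)=\sum_i\min\Big\{2\theta^2,\ \sum_{l\in Z}M(l,i)^2\Big\}.$$
By (24), $\Phi(Z)\le300\theta^2\max\{|Z|,t\}$. Choose $Z$ to maximize $\Phi(Z)-400\theta^2|Z|$. The maximum is nonnegative, so $|Z|<t$. The set
$$E_1=\Big\{i:\sum_{l\in Z}M(l,i)^2\ge\theta^2\Big\}$$
therefore has at most $300t$ elements. For $l\notin Z$, maximality gives
$$\sum_{i\notin E_1}\min\{\theta^2,M(l,i)^2\}\le\Phi(Z\cup\{l\})-\Phi(Z)\le400\theta^2. \tag{25}$$

Take a maximal family of disjoint distorted pairs that avoid the earlier indices. Let $E_2$ be the set of indices it uses. Lemma 5 gives $|E_2|<2t$. Apply (24) with $k=500t$ to
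$$N=E_0\cup E_1\cup E_2\cup I_t\cup\{\iota_1,\dots,\iota_{t-1}\}.$$
Exclude $Z\cup N\cup N^+$, which has at most $51000t$ elements. For any remaining $l$, put
$$V=\{l\}\cup\{i\notin N:M(l,i)>\theta\}.$$
By (24) and (25), $|V|\le401$, and the squared norm of $d_t$ off $V$ is at most $401\theta^2$. Also $V\cap I_t=\emptyset$.

**Condition (A2): the size of the correlations.** We first check (22) for every pair whose first row is $a_l$. Let $\tau<t$ be accepted. If $t>\ell$, then $r=1$, and (19) gives
$$\operatorname{av}\big[v_{\tau-1}|\phi_\tau|\,|\phi_{r,\zeta}(a_l)|\big]\le5\Lambda.$$
If $t\le\ell$, the same average is at most $11\le5\Lambda$. This follows from $|\phi_{r,\zeta}|\le\phi_{r,\zeta}+2$, (19) and $l\notin E_0$. Since $|\psi_r|\le R\nu_r$, (22) holds in both cases.

By maximality of the family, no pair $(a_l,a_i)$ with $i\notin N\cup\{l\}$ is distorted. So (21) fails for all these pairs, and at least one such pair exists because $m\ge Dt$. Writing $\phi$ for the tilt of candidate $l$, we get
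$$|\operatorname{av}[(w-1)\phi\,\psi_r(a_i)]|\le\delta\nu_r\qquad\text{for all }i\in V,$$
including $i=l$. Now decompose
$$\begin{aligned}d_t(i)={}&\operatorname{av}[(w-1)\phi\,\psi_r(a_i)]-\operatorname{av}[(w-v)\phi\,\psi_r(a_i)]\\&+\operatorname{av}[(v-1)\phi\,(a_i-\psi_r(a_i))]+\big(\operatorname{av}[\phi a_i]-g_t\mathbf 1\{i=l\}\big).\end{aligned}$$
The first term has modulus at most $\delta\nu_r$, and so does the second, by (18). Since $i\notin E_0$, (12), (15) and (18) bound the third by
$$\Lambda^r\operatorname{av}[(v+1)\chi_r(a_i)]\le\Lambda^r(3\bar\chi_r+W^4\beta_t+W^{-2})\le3\delta\nu_r+2/W .$$
The fourth is at most $1/W$, by (15). Thus $|d_t(i)|\le6\delta\nu_r$ on $V$, which proves (A2).

**Condition (A3).** Let $t>\ell$. Apply Lemma 4(i) to $I_\ell$ with $k=t$. The function has norm at most $W^3$, so the first part of (A3) holds after excluding another $100t$ candidates.

Outside the earlier indices, $q_{t-1}(i)=\operatorname{av}[(w-w_\ell)a_i]$. Tameness of $f_0$ shows that, for $j\ge101t$, the $j$th largest entry of $q_{t-1}$ is at most $W^4\beta_{j-t}\le W^5\beta_j$. So $z_{t-1}$ is supported on a set $N_1$ of at most $k=101t$ indices. We may assume $z_{t-1}\ne0$.

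Put $u=\bar z_{t-1}/\|z_{t-1}\|_2$. Round its real and imaginary parts independently, and without bias, to neighboring multiples of $k^{-1/2}$. The result $u'$ is supported on $N_1$ and has norm at most $3$. For a candidate $l\notin N_1\cup N_1^+$, (24) gives
$$\mathbb E_{u'}\Big|\sum_i(u'_i-u_i)d_t(i)\Big|^2\le\frac1k\sum_{i\in N_1}M(l,i)^2\le W^6\beta_t^2 .$$
If this candidate violates the second part of (A3), then with probability at least $3/4$ over the rounding,
$$c_l(vh_{u'})>W^4\beta_t-2W^3\beta_t>W^3\beta_t .$$
But $\|vh_{u'}\|_{(2)}\le W^2$, so Lemma 4(ii) allows at most $100k$ such indices for each $u'$. Taking expectations, at most $400k/3$ of these candidates violate the condition.

Including $N_1\cup N_1^+$, condition (A3) removes at most $24000t$ candidates. The three conditions together remove fewer than $10^5t$. ∎
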